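# A NECESSARY AND SUFFICIENT CONVERGENCE CONDITION FOR NONSTATIONARY RELAXED MULTISPLITTING METHODS FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## *ABSTRACT*

*Nonstationary relaxed multisplitting methods for the linear complementarity problem are known to converge for $H_+$-matrices when $0<\omega<2/(1+\gamma)$, where $\gamma$ is the spectral radius of the absolute Jacobi matrix. We replace both hypotheses by one exact condition. For an arbitrary matrix, right-hand side and $\omega\in(0,2)$, all runs of the asynchronous method converge if and only if an explicit system of inequalities in $2n$ unknowns has exactly one solution. This can be decided in polynomial time. The same condition gives linear convergence of the synchronous method for any numbers of inner steps. It admits singular matrices and matrices that are not $P$-matrices. For an irreducible $H_+$-matrix, it gives a strictly larger range of $\omega$ precisely when the solution has a zero component.*

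## 1. INTRODUCTION

Given $A\in R^{n\times n}$ and $f\in R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge0,\qquad Ax-f\ge0,\qquad x^T(Ax-f)=0.\tag{1.1}$$

Its theory and applications are described in [7].

Multisplitting methods go back to O'Leary and White [16]. In a nonstationary method, each processor performs a variable number of inner steps before the results are combined. Mas, Migallón, Penadés and Szyld [14] analysed relaxed methods of this kind for linear systems. For the LCP, the symmetric case was treated in [13]. Synchronous, chaotic and asynchronous methods for $H$-matrices were developed in [1,2,3,4].

Let $D=\operatorname{diag}(A)$ and $\gamma=\rho(|I-D^{-1}A|)$. Liu and Li [12, Theorem 2.1] give a convergence theorem for the synchronous nonstationary method with relaxation parameter $\omega$, weights $E_i$ and splittings $A=M_i-N_i$ satisfying $\langle A\rangle\le\langle M_i\rangle-|N_i|$. They assume that

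- $A$ is an $H_+$-matrix;
- $0<\omega<2/(1+\gamma)$;
- every number $s$ of inner steps satisfies $\|(\langle M_i\rangle^{-1}|N_i|)^s\|\le\gamma/\sum_i\|E_i\|$.

Their Theorem 3.1 is an asynchronous counterpart. Results without a lower bound on the number of inner steps are known, see [14] and [2]. The first two assumptions remain standard for nonsymmetric problems. Indeed, Sengar, Kumar and Deepmala [17, Theorem 5.2] recently showed that they describe exactly when the comparison matrix of a projected SOR sweep has spectral radius below one. To go further, one has to use more about the projection than its nonexpansiveness.

Our purpose is to find the exact condition. Fix a positive diagonal matrix $\Omega$, usually $\Omega=D$, and let $0<\omega<2$. Put

$$G=I-\Omega^{-1}A,\quad g=\Omega^{-1}f,\quad \kappa=\max\Big\{1,\frac{\omega}{2-\omega}\Big\},\quad P=\frac{\kappa|G|+G}{2},\quad Q=\frac{\kappa|G|-G}{2}.$$

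**Condition (U).** The system

$$a\le b,\qquad a\ge(g+Pa-Qb)_+,\qquad b\le(g+Pb-Qa)_+\tag{1.2}$$

has exactly one solution $(a,b)\in R^n\times R^n$.

We prove that (U) is necessary and sufficient for all runs of the asynchronous method to converge, with no assumption on $A$. For the synchronous method it is sufficient, and it is also necessary for a class that contains the test matrix of [12]. When $\Omega=D$, the first two assumptions above are equivalent to requiring (U) for every $f$ at once.

The model for our result is the theorem of Chazan and Miranker [6] on linear systems, whose criterion does not depend on the right-hand side. Enclosing asynchronous iterates in boxes is due to Bertsekas [5]. Doubling the variables is a standard device for mixed monotone maps [11,18], and the form (2.3) of (U) is a small-gain condition in the sense of [9]. Stability conditions valid for all inputs of the related linear-threshold networks are given in [15]. That the local rate of projected SOR depends on the support of the solution was observed by Cryer [8]. What we add is the exact global criterion for each problem, including over-relaxation and implicit inner solves, and a polynomial test for it. The main difficulty is that neither a global contraction nor an invariant box around the starting vectors is assumed, so boundedness of the iterates must itself be derived from (U).

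Section 2 treats the synchronous method and Section 3 the asynchronous one. Section 4 contains the test and some examples.

## 2. THE SYNCHRONOUS NONSTATIONARY METHOD

Inequalities, absolute values and positive parts $x_+$ are componentwise, and $e$ is the vector of ones. The comparison matrix $\langle A\rangle$ has diagonal entries $|A_{jj}|$ and off-diagonal entries $-|A_{jh}|$. A matrix with positive diagonal is an $H_+$-matrix if and only if $\gamma<1$. A $Z$-matrix has nonpositive off-diagonal entries. We use the Perron–Frobenius theorem freely.

The solutions of (1.1) are the fixed points of $F(x)=(g+Gx)_+$. For a product of intervals $X$, let $\Phi(X)=F_1(X)\times\dots\times F_n(X)$. For a box $Y=[a,b]$ with centre $c=(a+b)/2$ and radius $r=(b-a)/2$, let

$$Y^\kappa=[c-\kappa r,\ c+\kappa r]=\Big[\tfrac{\kappa+1}2a-\tfrac{\kappa-1}2b,\ \tfrac{\kappa+1}2b-\tfrac{\kappa-1}2a\Big]\supseteq Y .$$

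Both operations preserve inclusions, and

$$\Phi(Y^\kappa)=[(g+Pa-Qb)_+,\ (g+Pb-Qa)_+].\tag{2.1}$$

Thus (1.2) says that $Y\subseteq\Phi(Y^\kappa)$. We call such a box *self-covering*. The *hull* of a set is the smallest box containing it.

**Definition 2.1.** A splitting $A=M-N$ is *compatible* if $\langle A\rangle\le\langle M\rangle-|N|$.

An *inner step* with the splitting $A=M-N$ takes a vector $y'$ to any solution $y$ of

$$y\ge0,\qquad My-Ny'-f\ge0,\qquad y^T(My-Ny'-f)=0.\tag{2.2}$$

**Algorithm 1** (Synchronous method [12]). Choose $x^0\in R^n$. For $k=0,1,\dots$:

1) For $i=1,\dots,m$, perform $s(k,i)\ge1$ inner steps with $A=M_i-N_i$, starting from $x^k$. Call the result $y^{k,i}$.

2) Set $x^{k+1}=\omega\sum_iE_i^{(k)}y^{k,i}+(1-\omega)x^k$, where the $E_i^{(k)}\ge0$ are diagonal and sum to $I$.

**Remark 2.1.** A *run* is any infinite sequence generated in this way, so its subproblems are understood to be solvable. For compatible splittings and $\Omega=D$, this is automatic if the $M_i$ are triangular. It is also automatic if $\rho(G_+)<1$, which covers $H_+$-matrices and nonnegative matrices. Indeed, (2.2) then has the form $y=(g'+Ly)_+$ with $L\le G_+$, and Brouwer's theorem applies on $[0,tv]$, where $v>0$, $G_+v<v$ and $t$ is large.

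We first rewrite (U) around a solution $x^*$ of (1.1). Write $w\in R^{2n}_+$ as $(w^+,w^-)$, with indices $j^+$ and $j^-$. Put $\delta=\Omega^{-1}(Ax^*-f)\ge0$ and

$$Y(w)=[x^*-w^-,\ x^*+w^+],\qquad C=\begin{pmatrix}P&Q\\Q&P\end{pmatrix}\ge0,\qquad \Gamma(w)=\begin{pmatrix}(Pw^++Qw^--\delta)_+\\ \min\{x^*,\ Qw^++Pw^-\}\end{pmatrix}.$$

Since $\delta_jx_j^*=0$, formula (2.1) gives $\Phi(Y(w)^\kappa)=Y(\Gamma(w))$. For small $w\ge0$ we have $\Gamma(w)=C_0w$. Here $C_0$ is obtained from $C$ by setting to zero the rows $j^+$ with $\delta_j>0$ and the rows $j^-$ with $x_j^*=0$.

**Lemma 2.1.** Condition (U) holds if and only if (1.1) is solvable and every self-covering box is a point. If $x^*$ solves (1.1), then (U) is equivalent to

$$w\in R^{2n}_+,\quad w\le\Gamma(w)\quad\Longrightarrow\quad w=0.\tag{2.3}$$

Under (U), the solution $x^*$ is unique and $\rho(C_0)<1$.

**Proof:** A point is self-covering exactly when it solves (1.1). By monotonicity, the hull of two self-covering boxes is self-covering. This proves the "if" part.

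Conversely, let $Y$ be the only self-covering box. The box $\Phi(Y^\kappa)$ is self-covering too, so it equals $Y$. Hence $F(Y)\subseteq Y$. By Brouwer's theorem $Y$ contains a solution $x^*$, and uniqueness gives $Y=\{x^*\}$.

Taking hulls with $\{x^*\}$ yields the equivalence with (2.3). If $\rho(C_0)\ge1$, a small Perron vector of $C_0$ violates (2.3). ∎

We shall also allow infinite entries in $w^+$, with $0\cdot\infty=0$. The dilation $[a,\infty)^\kappa$ is the union of the intervals $[a,b]^\kappa$. It equals $[a,\infty)$ if $\kappa=1$, and $R$ otherwise. By taking increasing unions, the inclusion $\Phi(Y(w)^\kappa)\subseteq Y(\Gamma(w))$ remains valid.

**Lemma 2.2.** Let $0<\tau_0\le\tau\le\omega$ and $\sigma=\max\{|1-\tau_0|,|1-\omega|\}<1$. Let $Z$ be an interval $[a,b]$ or $[a,\infty)$, and let $p\in Z$. Then for every real $x$,

$$\operatorname{dist}(x+\tau(p-x),Z^\kappa)\le\sigma\operatorname{dist}(x,Z^\kappa).$$

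**Proof:** The map $x\mapsto(1-\tau)x+\tau p$ has Lipschitz constant at most $\sigma$. Since $|1-\tau|\kappa+\tau\le\kappa$, it maps $Z^\kappa$ into itself when $Z$ is bounded. The same follows for a half-line by taking unions. ∎

The next definition covers both algorithms of this paper.

**Definition 2.2.** A *schedule* consists of sets $J(k)\subseteq\{1,\dots,m\}$ and integers $0\le s_i(k)\le k$, such that $s_i(k)\to\infty$ and each index lies in infinitely many $J(k)$. It is *bounded* if, for some $\Delta$, all $k-s_i(k)\le\Delta$ and each index occurs in one of any $\Delta$ consecutive sets $J(k)$.

A *process* consists of a schedule, vectors $x^{k,l}$ $(1\le l\le m)$, bounded boxes $Y_k$ and a number $\tau_0\in(0,\omega]$, with the following properties.

(P1) If a product of intervals $X$ contains $Y_k$ and all $x^{s_i(k),i}$, then $Y_k\subseteq\Phi(X)$.

(P2) If $l\notin J(k)$, then $x^{k+1,l}=x^{k,l}$. If $l\in J(k)$, then for each $j$ there are $\tau\in[\tau_0,\omega]$ and $p$ in the $j$th side of $Y_k$ such that $x_j^{k+1,l}=x_j^{k,l}+\tau(p-x_j^{k,l})$.

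**Lemma 2.3.** Under (U), every process satisfies $x^{k,l}\to x^*$ for all $l$. If the schedule is bounded, the convergence is R-linear.

**Proof:** *Step 1: upper limits.* Let $w^k\ge0$ be the least vector with $Y_k\subseteq Y(w^k)$, and let $u=\limsup_k w^k$ componentwise. By (P1), $Y_k\subseteq R^n_+$, so $u^-\le x^*$. The entries of $u^+$ may be infinite.

Let $\varepsilon>0$. Eventually $Y_k\subseteq Y(u+\frac\varepsilon2e)$. By (P2) and Lemma 2.2, the distance of $x^{k,l}$ from $Y(u+\frac\varepsilon2e)^\kappa$ tends to zero. Hence

$$Y_k\subseteq Y(u+\varepsilon e),\qquad x^{k,l}\in Y(u+\varepsilon e)^\kappa\qquad\text{for all large }k.\tag{2.4}$$

Now (P1) gives $u\le\Gamma(u+\varepsilon e)$, and letting $\varepsilon\to0$ gives

$$u\le\Gamma(u).\tag{2.5}$$

If $u$ is finite, then $u=0$ by (2.3), and (2.4) proves convergence.

Suppose therefore that $\Lambda=\{j:u_j^+=\infty\}$ is nonempty. Let $u'$ be $u$ with its infinite entries replaced by zero, and put $d_j=(Cu')_{j^+}-\delta_j$. Draw an edge $j\to h$ between elements of $\Lambda$ when $P_{jh}>0$. By (2.5), every vertex has an outgoing edge.

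Call a strongly connected component $K$ *closed* if no edge leaves it. For such $K$, the matrix $P_{KK}$ is irreducible and nonzero. Let $\rho_K$ be its spectral radius, and let $\xi,\eta>0$ be right and left Perron vectors with $\eta^T\xi=1$.

If $\rho_K\ne1$, put $z(t)=t\xi$. If $\rho_K=1$, the range of $I-P_{KK}$ is $\eta^\perp$. We can then solve $(I-P_{KK})z^0=d_K-(\eta^Td_K)\xi$ and put $z(t)=z^0+t\xi$. In this way

$$P_{KK}z(t)+d_K-z(t)=\begin{cases}(\rho_K-1)t\xi+d_K,&\rho_K\ne1,\\(\eta^Td_K)\xi,&\rho_K=1.\end{cases}$$

So there is $t_0$ such that $z(t)>0$ for $t\ge t_0$, and one of the following holds for all $t\ge t_0$:

$$P_{KK}z(t)+d_K\ge z(t),\tag{2.6}$$

$$P_{KK}z(t)+d_K\le z(t)-\beta e\quad\text{with a fixed }\beta>0.\tag{2.7}$$

*Step 2: no closed component satisfies (2.7).* Suppose that $K$ does. Choose $\varepsilon>0$ with $\varepsilon\|C\|_\infty<\beta$. Let $W(t)$ be $u+\varepsilon e$ with the entries $j^+$, $j\in K$, replaced by $z_j(t)$. Since $K$ is closed,

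$$\Gamma_{j^+}(W(t))\le(z_j(t)-\beta+\varepsilon\|C\|_\infty)_+<z_j(t)\qquad(j\in K,\ t\ge t_0).\tag{2.8}$$

Choose $k_1$ so that (2.4) holds for $k\ge k_1$. Choose $k_2\ge k_1$ so that all $s_i(k)\ge k_1$ for $k\ge k_2$. The sets $Y(W(t))^\kappa$ increase to $Y(u+\varepsilon e)^\kappa$. Hence, for some $t_1\ge t_0$, the set $Y(W(t_1))^\kappa$ contains all $x^{k,l}$ with $k_1\le k\le k_2$.

Let $k\ge k_2$, and assume that this set contains all iterates with time index in $[k_1,k]$. Let $t\ge t_1$ be least with $Y_k\subseteq Y(W(t))$. By (P1), $Y_k\subseteq Y(\Gamma(W(t)))$. By (2.8), $w^k_{j^+}<z_j(t)$ for all $j\in K$, so minimality forces $t=t_1$. Lemma 2.2 now gives $x^{k+1,l}\in Y(W(t_1))^\kappa$.

By induction, $w^k_{j^+}\le z_j(t_1)$ for all $k\ge k_2$ and $j\in K$. This contradicts $K\subseteq\Lambda$.

*Step 3: a finite vector violating (2.3).* Every closed component therefore satisfies (2.6). Define $w=w(t)$ as follows.

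- On each closed component, put $w_j^+=z_j(t)$.
- For any other $j\in\Lambda$, let $j\to h$ be the first edge of a shortest path to the union of the closed components. Recursively put $w_j^+=P_{jh}w_h^++d_j$.
- For every remaining index $\alpha$, put $w_\alpha=u_\alpha$.

All $w_j^+$ with $j\in\Lambda$ tend to infinity with $t$. For large $t$ they satisfy

$$w_j^+\le\sum_{h\in\Lambda}P_{jh}w_h^++d_j\le\Gamma_{j^+}(w).$$

Consider a remaining index $\alpha$. If $C_{\alpha,h^+}=0$ for all $h\in\Lambda$, then $\Gamma_\alpha(w)=\Gamma_\alpha(u)\ge u_\alpha$. Otherwise $(Cw)_\alpha\to\infty$. In that case $\Gamma_\alpha(w)\to\infty$ if $\alpha=j^+$, and eventually $\Gamma_\alpha(w)=x_j^*\ge u_\alpha$ if $\alpha=j^-$.

Thus $0\ne w\le\Gamma(w)$ for large $t$, contrary to (2.3). Hence $\Lambda$ is empty and $u=0$.

*Step 4: the rate.* Since $\rho(C_0)<1$, there are a small $v>0$ and $\theta\in(0,1)$ with $\Gamma(tv)\le\theta tv$ for $0\le t\le1$. Put $\theta'=(1+\theta)/2$. Choose an integer $\nu\ge1$ with $\sigma^\nu\kappa\|v\|_\infty\le(\theta'-\theta)\min_\alpha v_\alpha$.

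Suppose that $Y_k\subseteq Y(tv)$ and $x^{k,l}\in Y(tv)^\kappa$ for all $k\ge k_0$, where $t\le1$. By (2.4) this holds for $t=1$ and some $k_0$. By (P1), $Y_k\subseteq Y(\theta tv)$ for $k\ge k_0+\Delta$. By Lemma 2.2, for $k\ge k_0+(\nu+1)\Delta$,

$$\operatorname{dist}_\infty(x^{k,l},Y(\theta tv)^\kappa)\le\sigma^\nu\kappa t\|v\|_\infty,$$

and so $x^{k,l}\in Y(\theta'tv)^\kappa$. Thus $t$ can be replaced by $\theta't$ every $(\nu+1)\Delta$ steps. ∎

**Lemma 2.4.** Let $A$ have positive diagonal and let $\Omega=D$. Every run of Algorithm 1 with compatible splittings is a process with one stored vector and no delays.

**Proof:** For a compatible splitting, $A_{jj}+|N_{jj}|\le|A_{jj}+N_{jj}|$, and $|A_{jh}+N_{jh}|+|N_{jh}|\le|A_{jh}|$ for $h\ne j$. Hence

$$N_{jj}\ge0,\qquad N_{jh}=-\theta_{jh}A_{jh}\quad\text{with }\theta_{jh}\in[0,1]\quad(h\ne j).\tag{2.9}$$

Put $\lambda_j=A_{jj}/M_{jj}\in(0,1]$. Then (2.2) reads

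$$y_j=\big((1-\lambda_j)y_j'+\lambda_jz_j\big)_+,\qquad z_j=g_j+\sum_{h\ne j}G_{jh}\big((1-\theta_{jh})y_h+\theta_{jh}y'_h\big).$$

Let $p=z_+$. In both cases $z_j\ge0$ and $z_j<0$, the number $y_j$ lies between $(1-\lambda_j)y'_j+\lambda_jp_j$ and $p_j$. Thus $y_j=(1-\mu)y'_j+\mu p_j$ with $\mu\in[\lambda_j,1]$.

Let $Y_k$ be the hull of all vectors $p$ arising in outer step $k$. Let $\lambda>0$ be the least $\lambda_j$ over all components and splittings. By induction, the $j$th component of every inner iterate has the form $(1-\mu)x_j^k+\mu\bar p$, with $\mu\in[\lambda,1]$ and $\bar p$ in the $j$th side of $Y_k$. Weighted averages have the same form, so (P2) holds with $\tau_0=\omega\lambda$.

Moreover, a product of intervals $X$ containing $Y_k$ and $x^k$ contains all inner iterates. Hence every $p_j$ lies in $F_j(X)$, which gives (P1). ∎

For necessity, fix a self-covering box $[a,b]$ with centre $c$ and radius $r$. For $\pi\in\{\pm1\}^n$, say that $x$ is *beyond* $\pi$ if $\pi_j(x_j-c_j)\ge\kappa r_j$ for all $j$.

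**Lemma 2.5.** Let $x$ be beyond $\pi$, and let $\epsilon,\chi\in\{\pm1\}$.

(a) If $\epsilon G_{jh}\pi_h\ge0$ for all $h$, then $\epsilon(F_j(x)-c_j)\ge r_j$.

(b) If $\chi(1-\omega)\ge0$ and $\chi\pi_j(y_j-c_j)\ge r_j$ for all $j$, then $\omega y+(1-\omega)x$ is beyond $\chi\pi$.

**Proof:** In (a), $\epsilon(Gx)_j\ge\epsilon(Gc)_j+\kappa(|G|r)_j$. By (1.2), this gives $F_j(x)\ge b_j$ if $\epsilon=1$, and $F_j(x)\le a_j$ if $\epsilon=-1$. Part (b) follows from $\omega+|1-\omega|\kappa=\kappa$. ∎

**Theorem 2.1.** Let $A$ have positive diagonal, $\Omega=D$ and $0<\omega<2$.

(a) If (U) holds, then (1.1) has a unique solution, and every run of Algorithm 1 with compatible splittings converges to it R-linearly. The starting vector, the weights and the numbers $s(k,i)\ge1$ are arbitrary.

(b) Suppose that there are $\chi\in\{\pm1\}$ and $\pi\in\{\pm1\}^n$ with

$$\chi(1-\omega)\ge0,\qquad \chi\pi_jG_{jh}\pi_h\ge0\quad\text{for all }j,h.\tag{2.10}$$

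If the runs with $m=1$, $M_1=D$ and $s(k,1)=1$ converge to the same point from all starting vectors, then (U) holds.

**Proof:** Part (a) follows from Lemmas 2.1, 2.3 and 2.4.

In (b) the iteration is $x\mapsto\omega F(x)+(1-\omega)x$, so the common limit solves (1.1). Take any self-covering box, and start two runs beyond $\pi$ and $-\pi$. By Lemma 2.5, their $k$th iterates are beyond $\chi^k\pi$ and $-\chi^k\pi$. They therefore differ componentwise by at least $2\kappa r$. Hence $r=0$, and Lemma 2.1 gives (U). ∎

Hypothesis (2.10) holds for $Z$-matrices when $\omega\le1$, and for nonnegative matrices when $\omega\ge1$. For either class it holds for all $\omega$ if the graph of $G$ is bipartite.

For $S\subseteq\{1,\dots,n\}$, let $C_S$ be the principal submatrix of $C$ on all indices $j^+$ and the indices $j^-$ with $j\in S$.

**Corollary 2.1.**

(a) If (1.1) has a solution with support $S$ and $\rho(C_S)<1$, then (U) holds. If this solution satisfies $Ax^*=f$, then (U) is equivalent to $\rho(C_S)<1$.

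(b) Condition (U) holds for every $f$ if and only if $\kappa\rho(|G|)<1$. For $\Omega=D$, this means that $A$ is an $H_+$-matrix and $\omega<2/(1+\gamma)$.

Now let $A$ be irreducible, $n\ge2$ and $\Omega=D$.

(c) If $\gamma<1$, the values of $\omega$ satisfying (U) form an interval with endpoints $0$ and $\omega^*$. If $x^*>0$, then $\omega^*=2/(1+\gamma)$. In every other case $\omega^*>2/(1+\gamma)$.

(d) If $\gamma=1$ and $\omega\le1$, then (U) holds if and only if (1.1) is solvable and has no strictly positive solution.

**Proof:** (a) A vector $0\le w\le\Gamma(w)$ vanishes at $j^-$ for $j\notin S$. Its remaining part $w'$ satisfies $w'\le C_Sw'$, so it vanishes if $\rho(C_S)<1$. If $\delta=0$, then $\rho(C_0)=\rho(C_S)$, and Lemma 2.1 gives the converse.

(b) The matrix $C$ is similar to $\operatorname{diag}(\kappa|G|,G)$, so $\rho(C)=\kappa\rho(|G|)$. If this is below one, then $F$ is a contraction in a weighted maximum norm. So (1.1) is solvable and (a) applies. For the converse, take $f=Ae$ in (a).

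(c) A self-covering box remains so when $\kappa$ increases, which shows that the set is an interval. The case $x^*>0$ follows from (a). At $\omega=2/(1+\gamma)$ we have $\kappa=1/\gamma>1$ and $\rho(C)=1$. Also $C$ is irreducible, because $P,Q\ge\frac{\kappa-1}2|G|$. If the support $S$ is proper, it follows that $\rho(C_S)<1$. By continuity this persists for slightly larger $\omega$.

(d) A positive solution violates (U), by (a). Conversely, let a self-covering box have radius $r\ne0$, and put $z=g+Gc$. Then

$$2r\le(z+|G|r)_+-(z-|G|r)_+\le2|G|r.$$

Since $|G|$ is irreducible with spectral radius one, $|G|r=r>0$. Equality throughout forces $z\ge r$, and (1.2) then gives $c=z$. So $c$ is a positive solution. Lemma 2.1 completes the proof. ∎

Theorem 2.1(a) and Corollary 2.1(b) contain Theorem 2.1 of [12]. Part (c) enlarges its range of $\omega$ for every irreducible problem with an active constraint.

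## 3. THE ASYNCHRONOUS NONSTATIONARY METHOD

In this section $A$ is any real matrix and $\Omega$ is any positive diagonal matrix.

**Definition 3.1.** A splitting $A=M-N$ is *subordinate to* $\Omega$ if each entry of $N$ lies between zero and the corresponding entry of $\Omega-A$.

Suppose that $A$ has positive diagonal. For $\Omega\ge D$, (2.9) shows that these are exactly the compatible splittings with $\operatorname{diag}(M)\le\Omega$. Thus every multisplitting considered in [12] is subordinate to some $\Omega$. For $\Omega=D/\alpha$, the class contains the SOR splitting with parameter $\alpha$.

**Algorithm 2** (Asynchronous method [12]). Choose a schedule and vectors $x^{0,1},\dots,x^{0,m}$. For $k=0,1,\dots$:

1) Processor $i$ performs $q(i,k)\ge1$ inner steps with $A=M_i-N_i$, starting from $x^{s_i(k),i}$. Call the result $y^{k,i}$.

2) With diagonal weights $E_{i,l}^{(k)}\ge0$ satisfying $\sum_iE_{i,l}^{(k)}=I$, set

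$$x^{k+1,l}=\begin{cases}\omega\sum_iE_{i,l}^{(k)}y^{k,i}+(1-\omega)x^{k,l},&l\in J(k),\\x^{k,l},&l\notin J(k).\end{cases}$$

A run *converges* if its $m$ sequences tend to a common solution of (1.1). In [12] all processors start from the same vector. Theorem 3.2 deals with that restriction.

**Theorem 3.1.** For any $A$, $f$, $\Omega$ and $0<\omega<2$, the following are equivalent.

(a) Condition (U) holds.

(b) For every $m$, every run of Algorithm 2 with splittings subordinate to $\Omega$ converges.

(c) Every run with $m=2n$, $M_i=\Omega$, $q(i,k)=1$, $s_i(k)=k$, $J(k)=\{1,\dots,m\}$ and weights independent of $k$ converges.

Under these conditions, convergence is R-linear on every bounded schedule.

**Proof:** (a)⇒(b). Write $N_{jh}=\theta_{jh}(\Omega-A)_{jh}$ with $\theta_{jh}\in[0,1]$. Problem (2.2) is equivalent to $y=(y-\Omega^{-1}(My-Ny'-f))_+$, that is,

$$y_j=\Big(g_j+\sum_hG_{jh}\big((1-\theta_{jh})y_h+\theta_{jh}y_h'\big)\Big)_+.\tag{3.1}$$

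Let $Y_k$ be the hull of the outputs of all inner steps at time $k$. Then (3.1) gives (P1), and (P2) holds with $\tau=\omega$. Lemma 2.3 yields convergence and the rate.

(b)⇒(c) is immediate.

(c)⇒(a). The runs in (c) exist, since their inner step is $y=F(y')$. So (1.1) is solvable. Take any self-covering box, with centre $c$ and radius $r$. Put $\chi=1$ if $\omega\le1$, and $\chi=-1$ otherwise.

Label the processors by pairs $(j,\epsilon)$ with $1\le j\le n$ and $\epsilon=\pm1$. Give them the sign vectors

$$\pi^{(j,\epsilon)}_h=\epsilon\operatorname{sgn}G_{jh},\qquad\text{where }\operatorname{sgn}0=1.$$

Choose zero-one weights so that processor $l$ takes component $j$ from the result of processor $(j,\chi\pi_j^l)$. Start each processor $l$ beyond $\pi^l$.

Suppose that each $x^{k,l}$ is beyond $\chi^k\pi^l$. By Lemma 2.5(a),

$$\epsilon\chi^k\big(y_j^{k,(j,\epsilon)}-c_j\big)\ge r_j .$$

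So the vector $y$ assembled by processor $l$ satisfies $\chi^{k+1}\pi^l_j(y_j-c_j)\ge r_j$ for all $j$. By Lemma 2.5(b), $x^{k+1,l}$ is beyond $\chi^{k+1}\pi^l$.

By induction, $|x^{k,(1,1)}-x^{k,(1,-1)}|\ge2\kappa r$ for all $k$. Convergence forces $r=0$, and Lemma 2.1 gives (U). ∎

**Theorem 3.2.** Let $1<\omega<2$, and suppose that (1.1) has exactly one solution $x^*$. If (U) fails, there is a nonconvergent run with $M_i=\Omega$ and $m\le2n+3$ in which all processors start from the same vector.

**Proof:** By Lemma 2.1 there is a self-covering box $[a,b]$ containing $x^*$, with radius $r\ne0$. Let $L$ be the largest index set such that each $j\in L$ has $G_{jh}\ne0$ for some $h\in L$. Since (1.2) implies $r\le\kappa|G|r$, the set $L$ contains the support of $r$. By maximality, $G_{jh}=0$ for $j\notin L$ and $h\in L$.

Choose $v$ supported on $L$ with $(Gv)_j\ne0$ for every $j\in L$. This only requires avoiding finitely many hyperplanes. Take the $2n$ processors of the preceding proof and three more, called I, II and III. Start all of them at $x^*+tv$, with $t$ large. Use one inner step and $s_i(k)=k$. Every component $j\notin L$ then stays equal to $x_j^*=c_j$.

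First update only processor I, using its own result. If this iteration does not converge, it is the required run, with $m=1$. Otherwise its limit is $x^*$, and we stop when the result of I is within distance one of $x^*$.

Next update II once, using the result of I. It now holds $x^*-(\omega-1)tv$, up to an error bounded independently of $t$. Processor III still holds $x^*+tv$. For large $t$ and each $j\in L$, one of the results of II and III therefore has $j$th component $0$, and the other has $j$th component $b_j'>b_j$.

Now update only the $2n$ main processors, supplying component $j$ alternately with $0$ and $b'_j$. Since $|1-\omega|<1$, this component approaches a two-cycle with values

$$-\tfrac{\kappa-1}2b_j'<c_j-\kappa r_j\qquad\text{and}\qquad\tfrac{\kappa+1}2b'_j>c_j+\kappa r_j .$$

These inequalities use $\kappa>1$ and $a\ge0$. The phase of the alternation can be chosen separately for each processor and component. Hence, after a large even number of steps, each main processor $l$ is beyond $\pi^l$.

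From then on, use the weights of the preceding proof, and let I, II and III update themselves. The iterates of processor $l$ are alternately beyond $\pi^l$ and $-\pi^l$, so they do not converge. ∎

**Corollary 3.1.** Let $A$ be an $H_+$-matrix, $\Omega\ge D$ and $0<\omega<2$. Consider all runs from a common starting vector that use compatible splittings with $\operatorname{diag}(M_i)\le\Omega$. They all converge if and only if (U) holds.

**Proof:** Here $|G|=I-\Omega^{-1}\langle A\rangle$, so $|G|v<v$ for $v=\langle A\rangle^{-1}e>0$. Thus $\rho(|G|)<1$. The solution is therefore unique, and (U) holds for $\omega\le1$ by Corollary 2.1(b). Now apply Theorems 3.1 and 3.2. ∎

Theorem 3.1 of [12] also allows larger $\omega$ when many inner steps are enforced. In that regime the standard contraction argument gives an explicit bound, which is attained.

**Proposition 3.1.** Let $\rho=\rho(|G|)<1$. All runs with splittings subordinate to $\Omega$ and $q(i,k)\ge q$ converge if $0<\omega<2/(1+\rho^q)$. If $G\ge0$ and $x^*>0$, this fails for every other $\omega\in(0,2)$.

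**Proof:** Choose $\rho'\in(\rho,1)$ with $\theta=|1-\omega|+\omega\rho'^q<1$, and $v>0$ with $|G|v\le\rho'v$. In the maximum norm weighted by $v$, (3.1) gives

$$\|y-x^*\|\le\rho'\max\{\|y-x^*\|,\|y'-x^*\|\},$$

and hence $\|y-x^*\|\le\rho'\|y'-x^*\|$. So the error after an update is at most $\theta$ times the largest error among the stored vectors used. The errors are therefore bounded. Their upper limit is at most $\theta$ times itself, and so is zero.

For the second claim, let $2/(1+\rho^q)\le\omega<2$, and take a Perron vector $0\le\xi\le x^*$ of $G$. The map $F$ is order preserving, and $F^q(x^*\pm\xi)=x^*\pm\rho^q\xi$. Start two processors at $x^*\pm\xi$ with $M_i=\Omega$ and $q$ inner steps, and let each use the result of the other. Since $\omega\rho^q+\omega-1\ge1$, each of them is alternately $\ge x^*+\xi$ and $\le x^*-\xi$. ∎

## 4. A POLYNOMIAL TEST AND EXAMPLES

The solution set of (1.2) is a union of up to $2^n$ polyhedra. Nevertheless, (U) can be tested with $2n$ linear programs. The procedure combines least elements of polyhedra [7] with the successive release of upper bounds used by Eisenberg and Noe [10]. No bound on $\rho(C)$ is needed.

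**Lemma 4.1.** Let $d\in R^{2n}$, $B>0$ and $T(w)=\min\{Be,(Cw+d)_+\}$. The greatest fixed point $w^*$ of $T$ can be found with at most $2n$ linear programs, whose coefficients come directly from $C$, $d$ and $B$.

**Proof:** By Tarski's theorem, $w^*$ exists and is the greatest $w\ge0$ with $w\le T(w)$.

For an index set $S$, put $T^S_\alpha(w)=B$ if $\alpha\in S$, and $T^S_\alpha(w)=((Cw+d)_\alpha)_+$ otherwise. This map is order preserving and componentwise convex, and $T\le T^S$. The polyhedron $\{w:w\ge T^S(w)\}$ lies in $R^{2n}_+$ and is closed under componentwise minima. If it is nonempty, minimizing $e^Tw$ over it gives its least element $w^S$, which is a fixed point of $T^S$.

Begin with the full index set, for which $w^S=Be$. We maintain $w^*\le w^S\le Be$. Given $S$, put $W=w^S$ and

$$S'=\{\alpha\in S:(CW+d)_\alpha\ge B\}.$$

If $S'=S$, then $T(W)=W$, so $W=w^*$. Otherwise put $T'=T^{S'}$. Then $T'(W)\le W$, with strict inequality on $S\setminus S'$. Hence $V=w^{S'}$ exists and $V\le W$. It remains to prove $w^*\le V$, since $S$ can shrink at most $2n$ times.

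Let $Z$ be the greatest $w\in[0,W]$ with $w\le T'(w)$. Then $V\le Z$ and $w^*\le Z$. Suppose that $Z\ne V$. By convexity, $w=V+s(Z-V)$ satisfies $w\le T'(w)$ for all $s\ge1$. The maximality of $Z$ therefore shows that

$$K=\{\alpha:V_\alpha<Z_\alpha=W_\alpha\}$$

is nonempty.

For $\alpha\in K$ we have $0<W_\alpha=Z_\alpha\le T'_\alpha(Z)\le T'_\alpha(W)\le W_\alpha$. Thus $\alpha\notin S\setminus S'$. Also $\alpha\notin S'$, because $V_\alpha<B$. It follows that $(CZ)_\alpha=(CW)_\alpha$. So $C_{\alpha\beta}>0$ implies $Z_\beta=W_\beta$, and then either $\beta\in K$ or $V_\beta=W_\beta$.

Let $W'$ equal $V$ on $K$ and $W$ elsewhere. For $\alpha\in K$, the last observation gives $T^S_\alpha(W')=T'_\alpha(V)=W'_\alpha$. For $\alpha\notin K$, monotonicity gives $T^S_\alpha(W')\le W_\alpha=W'_\alpha$. This contradicts the minimality of $W$. Hence $Z=V$. ∎

**Theorem 4.1.** For rational $A$, $f$, $\Omega$ and $\omega$, condition (U) can be decided in polynomial time. When it holds, the same computation returns $x^*$.

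**Proof:** The solution set of (1.2) is the union, over index sets $S$, of the polyhedra

$$0\le a\le b,\quad a\ge g+Pa-Qb,\quad b_j\le(g+Pb-Qa)_j\ \ (j\in S),\quad b_j=0\ \ (j\notin S).$$

By Cramer's rule we can compute an integer $B$ of polynomial length such that all their vertices, and suitable generators of all their extreme rays, have entries below $B/2$. A nonempty polyhedron in the orthant has a vertex. If it is not a point, it has a second vertex or an extreme ray. Therefore, if (1.2) has a solution, it has one with $b<Be$. If it has two, it has two with $b<Be$.

Apply Lemma 4.1 with $d=(g-BQe,\ Be-g-BPe)$, and write $w=(b,Be-a)$. The inequality $w\le T(w)$ becomes

$$b\le\min\{Be,(g+Pb-Qa)_+\},\qquad a\ge\min\{Be,(g+Pa-Qb)_+\}.$$

Let $(a^*,b^*)$ correspond to $w^*$. Every solution of (1.2) with $b\le Be$ satisfies $a^*\le a\le b\le b^*$. We claim that (U) holds if and only if $a^*=b^*<Be$.

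If $a^*=b^*<Be$, this pair solves (1.2). It is the only solution with $b<Be$, and hence the only solution. Conversely, under (U) we have $x^*<Be$ and $a^*\le x^*\le b^*$. The truncation is then inactive in the relation for $a^*$, so $(a^*,b^*)$ solves (1.2). It must equal $(x^*,x^*)$. ∎

Since (U) is monotone in $\omega$, the threshold $\omega^*$ can be found to any accuracy by bisection. In the following examples $\Omega=D$.

**Example 4.1.** Let $A$ be an irreducible nonsingular $M$-matrix with $n\ge2$. For $\omega\ge1$ we have $P=G/(2-\omega)$. If $\omega>2-\gamma$, then $w=(t\xi,0)$ violates (2.3), where $\xi>0$ is a Perron vector of $G$ and $t$ is large. Hence

$$\frac2{1+\gamma}\le\omega^*\le2-\gamma .$$

The lower bound is attained exactly when $x^*>0$.

Now let $f<0$, so that $x^*=0$ and $\delta>0$. A nonzero $w\le\Gamma(w)$ has $w^-=0$ and $w^+\le(Pw^+-\delta)_+$. Multiplication by a positive left Perron vector gives $\rho(P)>1$. So the exact range is $0<\omega\le2-\gamma$, endpoint included.

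The five-point matrix tested in [12] has a bipartite graph. For that matrix, these thresholds are exact for the synchronous method as well.

**Example 4.2.** Let $A$ be an irreducible singular $M$-matrix with $n\ge2$, such as a discrete Neumann Laplacian. Let $\eta>0$ satisfy $\eta^TA=0$, and assume $\eta^Tf<0$.

The system $Ax=f-(\eta^Tf/\eta^Te)e$ is solvable. Adding a large positive null vector gives $x\ge0$ with $Ax\ge f$. A feasible LCP with a $Z$-matrix is solvable [7]. No solution is positive, since $Ax=f$ is inconsistent. By Corollary 2.1(d), both methods converge for $0<\omega\le1$.

**Example 4.3.** For $t>0$, let

$$A=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad f=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Then $\gamma=t$, $x^*=(1,0)^T$ and $\delta=(0,1+t)^T$. With $p=(\kappa-1)t/2$, the inequality $w\le\Gamma(w)$ reads

$$w_2^-=0,\quad w_1^+\le pw_2^+,\quad w_1^-\le\min\{1,(p+t)w_2^+\},\quad w_2^+\le\big(pw_1^++(p+t)w_1^--1-t\big)_+ .$$

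It implies $w_2^+\le(p^2w_2^++p-1)_+$, so $w=0$ if $p<1$. If $p\ge1$, then $w_2^+=w_1^-=1$, $w_1^+=p$ is a nonzero solution. The exact range for both methods is therefore

$$0<\omega<\frac{2+t}{1+t}.$$

As $t\uparrow1$, the classical bound $2/(1+t)$ tends to $1$, while the exact bound tends to $3/2$. For $t>1$, the matrix is neither an $H$-matrix nor a $P$-matrix, and it is indefinite.

## 5. CONCLUSION AND REMARKS

Condition (U) characterizes convergence of the asynchronous nonstationary relaxed multisplitting method for each individual LCP, and it can be checked in polynomial time. For the synchronous method it replaces the $H_+$ hypothesis, the bound $2/(1+\gamma)$ and the lower bound on the inner steps in [12].

The criterion concerns all admissible runs, so a particular choice of splittings and weights may converge outside it. For the synchronous method we have proved necessity only under the sign condition (2.10). For the asynchronous method, necessity with a common starting vector is proved in the settings of Theorem 3.2 and Corollary 3.1, which include all $H_+$-matrices with compatible splittings.
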